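# A sharp threshold for computing the Laplace approximation of transition densities with additive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing Markussen's Laplace approximation of the transition density, over an interval of length $T\le1$, for a $q$-dimensional stochastic differential equation with unit additive noise. The first two derivatives of the drift have operator norm at most one, its third derivative and initial value are at most $q$ and $\sqrt q$, and the observation is drawn from the model. For large $q$ the worst-case cost over such drifts has a sharp threshold at $qT^3=\pi^4$. Below it, a shooting method works in polynomial time. Above it, exponentially many evaluations of the drift are needed to find the approximation even within a factor $\exp(cq^{1/6})$, and for drifts given by explicit formulae the problem is NP-hard under randomized reductions. The hard drifts have Euclidean norm at most one. For such drifts the exact density can be estimated by simulation in polynomial time for all $T\le 1$.

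*Key words:* Stochastic differential equation, Laplace approximation, minimum energy path, high dimension, query complexity, NP-hardness

*2020 MSC:* 60H10, 60H35, 62M05, 68Q17

## 1 Introduction

Likelihood inference for a discretely observed diffusion requires its transition densities, and these must usually be approximated. We consider the equation

$$dX(t)=b(X(t))\,dt+dB(t),\qquad X(0)=0\in\mathbb R^q, \tag{1}$$

and the density $p_b$ of the observation $Y=X(T)$. The available methods include series expansions [1] and simulation [2, 13]. Markussen [9] proposed a Laplace approximation $\hat p_b$ of the integral over Brownian paths. It is evaluated by finding the path of minimum energy from $0$ to $Y$ and solving ordinary differential equations along that path. In [9, Section 6.3] he postulated that this computation remains feasible in high dimension, where he regarded the other methods as exponentially expensive. The postulate was left for future study.

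In this paper we determine its range of validity for eq. (1), with the normalization $\|D^2b\|\le1$ and the further conditions of Section 2. The answer is governed by

$$\kappa=\sqrt{qT^3}.$$

Fix $\epsilon\in(0,1)$, let $T\le1$ and let $q$ be large. If $\kappa\le(1-\epsilon)\pi^2$, then $\hat p_b(Y)$ can with high probability be computed in polynomial time (Theorem 1). The main result of the paper, Theorem 2, is the converse:

$$\kappa\ge(1+\epsilon)\pi^2\quad\Longrightarrow\quad\text{finding }\log\hat p_b(Y)\text{ within }cT\sqrt q\text{ takes }e^{cq}\text{ evaluations of }b.$$

Here $c$ depends only on $\epsilon$, and $T\sqrt q\ge q^{1/6}$. The bound is worst-case in the drift but not in the data, since the drift is fixed first and $Y$ is then generated by eq. (1). The hard processes are exponentially close to Brownian motion in total variation, so the difficulty is created entirely by the approximation. Theorem 3 shows that a formula for the drift does not remove the difficulty, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

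The closest later work is that of Thygesen and Kristensen [18] and Thygesen [17], who implement the approximation, derive its continuous-time limit and examine its accuracy numerically. For the related small noise expansions in fixed dimension see [4]. The accuracy of Laplace's method for high-dimensional statistical integrals is studied in [7, 14, 16]. Hiding a minimum among exponentially many locations is a classical source of lower bounds [11], and separations between optimization and sampling were obtained by Ma et al. [8] and Talwar [15]. We use that idea. We know of no earlier complexity lower bound for $\hat p_b$.

The threshold has a simple explanation. A typical observation has length $\sqrt{qT}$, so the straight path to it has speed $\sqrt{q/T}$. A drift along this path may increase quadratically in a transverse direction, and a detour then pays off once the speed exceeds the Dirichlet eigenvalue $\pi^2/T^2$.

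Two obstacles must be overcome to turn this into a lower bound. A single drift has to offer a hidden detour next to almost every ray from the origin, with no loss in the bound on $D^2b$. Moreover, $\hat p_b$ contains a determinant that could cancel the gain in energy. We handle the first obstacle with random trigonometric functions on the sphere, and the second with pairs of drifts that have identical minimizers and determinants.

Section 2 contains the conditions and a formula for $\hat p_b$, whose proof is completed in the appendix. In Section 3 we treat the range below the threshold. In Section 4 we construct the hard drifts, and in Section 5 we derive the lower bounds. Finally, in Section 6 we compare with simulation and discuss accuracy.

## 2 Regularity conditions and the form of the approximation

Throughout, $0<T\le1$ and $R=\sqrt{qT}$, so that $\kappa=TR$. Vectors carry the Euclidean norm, and derivatives carry the operator norm of multilinear maps. For functions on $[0,1]$, $\|\cdot\|_2$ is the $L^2$-norm. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants unless otherwise indicated. We use the following conditions.

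- **(B1)** $b\in\mathcal C^3(\mathbb R^q;\mathbb R^q)$, $|b(0)|\le\sqrt q$, and everywhere $\|Db\|\le1$, $\|D^2b\|\le1$, $\|D^3b\|\le q$.
- **(B2)** $|b(x)|\le1$ for every $x$.

Let $\mathcal D_q$ be the class defined by (B1), and let $\mathcal B_q$ be the subclass also satisfying (B2). Drifts in $\mathcal B_q$ satisfy conditions (A1)–(A3) of [9]. The zero drift gives the density $p_0$ of $N(0,TI)$.

An *algorithm* receives $q$, $T$ and $Y$, and queries $b$ at adaptively chosen points. It may be randomized. In the upper bounds a query returns $b,Db,D^2b$ at the point. In Theorem 2 it may return the whole germ of $b$ at the point, and all other computation is free.

We rescale time to $[0,1]$. The energy of a path $x$ from $0$ to $y$, and the minimum energy, are

$$I_b(x)=\frac1{2T}\int_0^1|x'-Tb(x)|^2\,ds,\qquad S_b(y)=\min_x I_b(x).$$

Minimizers exist by the direct method and solve

$$x'=Tb(x)+v,\qquad v'=-T\,Db(x)^\top v,\qquad x(0)=0. \tag{2}$$

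The shooting map $F\colon v(0)\mapsto x(1)$ is of class $\mathcal C^2$ on $\mathbb R^q$. Its derivative is the map $\eta(0)\mapsto\xi(1)$ defined by

$$\xi'=M\xi+\eta,\qquad \eta'=-M^\top\eta-N\xi,\qquad\xi(0)=0, \tag{3}$$

where $M=T\,Db(x)$ and $N=T\sum_iv_iD^2b_i(x)$.

**Proposition 1.** *Let $b\in\mathcal D_q$. For almost every $y$ the minimizer $x$ is unique, $DF(v(0))$ is invertible, and the approximation of [9, Theorem 6] equals*

$$\hat p_b(y)=\frac{\exp\big(-S_b(y)-\frac T2\int_0^1\operatorname{div}b(x(s))\,ds\big)}{(2\pi T)^{q/2}\sqrt{\det DF(v(0))}}. \tag{4}$$

**Proof.** Comparison with the path $x(s)+s(\tilde y-y)$ shows that $S_b$ is locally Lipschitz. Where $S_b$ is differentiable, the same comparison gives $v(1)=T\nabla S_b(y)$ for every minimizer, and this determines the solution of eq. (2). Rademacher's theorem and Sard's theorem give the first two claims. Eq. (4) is a formula of Gelfand–Yaglom type [5] and is verified in the appendix. $\square$

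Since $Y$ has a density, we ignore the exceptional null sets from now on.

**Lemma 1.** *Suppose that $b_\pm=a\pm\nabla U$ belong to $\mathcal D_q$, that $a\cdot\nabla U\equiv0$, and that $U(y)=U(0)$. Then the two drifts have the same minimizer $x$, and*

$$\log\hat p_{b_+}(y)-\log\hat p_{b_-}(y)=-T\int_0^1\Delta U(x(s))\,ds.$$

**Proof.** We have $|b_+|=|b_-|$, so the two Lagrangians differ by a total derivative. They therefore have the same second order Euler–Lagrange equation, and the energies agree on paths from $0$ to $y$. Since $x'(0)=v(0)+Tb_\pm(0)$, in both cases $DF$ is the derivative of $x(1)$ with respect to $x'(0)$. Only the divergence terms in eq. (4) differ. $\square$

## 3 Shooting below the threshold

**Theorem 1.** *Let $\epsilon\in(0,1)$, $q\ge q_0(\epsilon)$, $\kappa\le(1-\epsilon)\pi^2$ and $b\in\mathcal D_q$. With probability at least $1-2e^{-\epsilon^2q/32}$, the observation belongs to*

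$$\mathcal Y=\{y: T|y-F(0)|<(1-\epsilon/2)\pi^2\}.$$

*For $y\in\mathcal Y$, eq. (2) has exactly one solution with $x(1)=y$. A deterministic algorithm computes $\log\hat p_b(y)$ within any $\tau\in(0,1)$, using a number of queries and arithmetic operations that is polynomial in $q$, $1/T$ and $1/\tau$ for fixed $\epsilon$.*

**Proof.** Note that $T\le(\pi^4/q)^{1/3}$ is small. The point $F(0)$ is the endpoint of the noise-free solution, so Gronwall's inequality gives $|Y-F(0)|\le e^T\max_{t\le T}|B(t)|$. By Lévy's inequality and Gaussian concentration, the maximum exceeds $(1+\epsilon/4)R$ with probability at most $2e^{-\epsilon^2q/32}$. This proves the first claim.

Applied to eq. (2) with $v(0)=v_0$, Gronwall's inequality gives

$$|v(s)-v_0|\le(e^T-1)|v_0|,\qquad |F(v_0)-F(0)-v_0|\le CT|v_0|. \tag{5}$$

Thus $F$ is proper, and $T|v_0|\le(1-\epsilon/3)\pi^2$ on $F^{-1}(\mathcal Y)$. On the larger ball $\mathcal V=\{T|v_0|\le(1-\epsilon/4)\pi^2\}$ we have $\|N\|\le(1-\epsilon/5)(\pi-T)^2$.

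Let $(\xi,\eta)$ solve eq. (3) with $v_0\in\mathcal V$. Wirtinger's inequality for $\xi(s)-s\xi(1)$ yields $(\pi-T)\|\xi\|_2\le\|\eta\|_2+\pi|\xi(1)|$. Hence

$$\xi(1)\cdot\eta(1)=\int_0^1(|\eta|^2-\xi\cdot N\xi)\,ds\ge\|\eta\|_2^2-(1-\epsilon/5)\big(\|\eta\|_2+\pi|\xi(1)|\big)^2.$$

We also have $\max|\eta|\le\|\eta\|_2+\|\eta'\|_2\le C(\|\eta\|_2+|\xi(1)|)$. Together these inequalities give $|\eta(0)|\le C_\epsilon|\xi(1)|$. For $T|v|\le2\pi^2$, the vector field in eq. (2) has first derivative $O(1)$ and second derivative $O(q)$. We conclude that

$$\|DF\|\le C,\qquad\|DF^{-1}\|\le C_\epsilon,\qquad\|D^2F\|\le Cq\qquad\text{on }\mathcal V. \tag{6}$$

The map $F\colon F^{-1}(\mathcal Y)\to\mathcal Y$ is a proper local diffeomorphism, and hence a covering. By eq. (5) its fibre over $F(0)$ is $\{0\}$. It is therefore a diffeomorphism.

To invert $F$, divide the segment from $y_0=F(0)$ to $y_m=y$ into steps of length at most $\gamma$. Starting from $u_0=0$, put

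$$u_{i+1}=u_i+DF(u_i)^{-1}\big(y_{i+1}-F(u_i)\big).$$

Let $\gamma\le c_\epsilon/q$ and suppose that $|F(u_i)-y_i|\le\gamma$. By eq. (5) we have $T|u_i|\le(1-\epsilon/3)\pi^2$. By eq. (6) the next step stays in $\mathcal V$, and $|F(u_{i+1})-y_{i+1}|\le C_\epsilon q\gamma^2\le\gamma$. This remains true if $F$ and $DF$ are evaluated with error $\gamma^2$.

The covering argument applies equally to the $\gamma$-neighbourhood of $\mathcal Y$, so $|u_m-F^{-1}(y)|\le C_\epsilon\gamma$. By eq. (6), the logarithm of the right side of eq. (4) is a Lipschitz function of $v_0\in\mathcal V$, with constant polynomial in $q$ and $1/T$. An inverse polynomial $\gamma$ therefore suffices. Finally, eqs. (2) and (3) have stability constants $O(1)$ and polynomially bounded Lipschitz coefficients. Euler's scheme thus delivers all the required quantities in polynomially many steps. $\square$

## 4 Structure of the hidden drifts

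In this section $\epsilon\in(0,1)$ and $\kappa\ge(1+\epsilon)\pi^2$. We fix small rational numbers $\beta=\beta(\epsilon)$ and then $\delta_0=\delta_0(\epsilon)\le\beta^2$. The construction depends on the following data:

- a number $0<\delta\le\delta_0$ with $q\ge\delta^{-60}$, so that $\delta^{-20}\le R\le\sqrt q$;
- a divisor $k\le1/\delta$ of $q$;
- a quartic form $\Theta(w)=\sum_{i,j\le k}\theta_{ij}w_i^2w_j^2$ with $|\theta_{ij}|\le\beta$;
- phases $\alpha_1,\dots,\alpha_q\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$.

Let $\chi$ be a fixed nondecreasing $\mathcal C^4$ spline with rational coefficients, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

### 4.1 Definition and regularity

We begin with a profile that is almost quadratic near the origin. Put $\psi(t)=\chi(t/\delta)(1-\chi(8t))$, and define $f$ by $f(0)=f'(0)=0$ and $f''(t)=\psi(t)-\psi(t-\frac12)$. Then $f=0$ on $[0,\delta]$, and

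$$|f''|\le1,\quad 0\le f'\le\min(t,\tfrac14),\quad 0\le f\le\min(\tfrac{t^2}2,\tfrac14),\quad f\ge\tfrac{t^2}2-2\delta t\ \text{ on }[0,\tfrac18].$$

For $w\in\mathbb R^k$ let

$$W(w)=f(|w|)\big(1+\Theta(w/|w|)\big).$$

The form $\Theta$ is the diagonal of a four-linear form of norm at most $\beta$. For $j\le3$, the $j$th derivative of $\Theta(w/|w|)$ is therefore $O(\beta|w|^{-j})$. Choosing $\beta$ small, we get

$$0\le W\le\tfrac13,\qquad\|DW\|\le\tfrac13,\qquad\|D^2W\|\le1+\epsilon/2,\qquad\|D^3W\|\le C/\delta. \tag{7}$$

Next, split the coordinates into consecutive blocks $\mathcal I_1,\dots,\mathcal I_k$ of size $n=q/k$. Put $\ell=\delta^{-3}n^{-1/2}$, so that $\ell^{-2}\ge\delta^7q$. Define $G,\Lambda\colon\mathbb R^q\to\mathbb R^k$ by

$$G_i(x)=\ell\sqrt{\frac2n}\sum_{j\in\mathcal I_i}\cos\Big(\frac{x_j}\ell+\alpha_j\Big),\qquad\Lambda_i(x)=-\frac1n\sum_{j\in\mathcal I_i}\cos\Big(\frac{2x_j}\ell+2\alpha_j\Big).$$

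They satisfy

$$\Delta G=-\ell^{-2}G,\qquad DG\,DG^\top=I+\operatorname{diag}\Lambda. \tag{8}$$

Since all mixed partial derivatives vanish, we also have

$$|G|\le2\delta^{-4},\quad\|DG\|\le2,\quad\|D^2G\|\le2\delta^3,\quad\|D^3G\|\le\sqrt q,\quad\|D^4G\|\le q,$$

$$\|D\Lambda\|\le2\delta^3,\qquad\|D^2\Lambda\|\le4\delta^6,\qquad\|D^3\Lambda\|\le\sqrt q.$$

For $x\ne0$ write $r=|x|$ and $\omega=x/r$, and put

$$g(x)=G(R\omega),\qquad\lambda(x)=\Lambda(R\omega),\qquad h(x)=\frac rR\,g(x).$$

Finally, let $\Psi(w)=|w|^2\chi(8|w|/\delta)$ and define

$$\begin{aligned}
\rho(x)&=\chi\Big(\frac r{\delta R}\Big)\Big(1-\chi\Big(\frac r{2R}\Big)\Big)\Big(1-\chi\Big(\frac{|\lambda(x)|}\delta\Big)\Big),\\
a(x)&=\frac{\pi^2}\kappa\,\rho(x)\,W(h(x))\,\omega,\\
U(x)&=\frac{\delta^9}{\sqrt q}\,\chi\Big(\frac{2r}{\delta R}\Big)\Psi(g(x)),\qquad\qquad b_\pm=a\pm\nabla U.
\end{aligned} \tag{9}$$

All these functions are set to zero at the origin. The field $a$ attracts the minimum energy path away from the straight line, and $U$ records whether this has happened.

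**Lemma 2.** *We have $b_\pm\in\mathcal B_q$ and $a\cdot\nabla U\equiv0$. Furthermore,*

$$\Delta U\le\sqrt q\,\Big(C\delta^{23}-\frac{\delta^{18}}{128}\,1_{\{a\ne0\}}\Big). \tag{10}$$

**Proof.** It suffices to work on $\Omega=\{r\ge\delta R/2\}$. The map $x\mapsto R\omega$ has first derivative $(R/r)(I-\omega\omega^\top)$ and $j$th derivative $O(R/r^j)$. The chain rule gives

$$Dh=DG(R\omega)(I-\omega\omega^\top)+g\,\omega^\top/R, \tag{11}$$

together with the following bounds on $\Omega$, up to absolute constants.

| | $D$ | $D^2$ | $D^3$ | $D^4$ |
|---|---|---|---|---|
| $g$ | $\delta^{-1}$ | $\delta$ | $\delta^{-3}\sqrt q$ | $\delta^{-4}q$ |
| $\lambda$ | $\delta^2$ | $\delta^4$ | $\delta^{-3}\sqrt q$ | |
| $h$ | $1$ | $\delta^2$ | $\delta^{-2}\sqrt q$ | |
| $\rho$ | $\delta$ | $\delta$ | $\delta^{-4}\sqrt q$ | |

On the support of $\rho$ we have $|\lambda|\le2\delta$, so eqs. (8) and (11) give $\|Dh\|\le1+2\delta$ there. By eq. (7),

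$$|a|\le\tfrac13,\quad\|Da\|\le\tfrac13+C\delta,\quad\|D^2a\|\le\frac{1+\epsilon/2}{1+\epsilon}+C\delta,\quad\|D^3a\|\le C\delta^{-4}\sqrt q.$$

On the range of $g$, the function $\Psi$ and its first four derivatives are bounded by constant multiples of $\delta^{-8},\delta^{-4},1,\delta^{-1},\delta^{-2}$, respectively. Thus $\|D^jU\|\le C\delta$ for $j=1,2,3$, and $\|D^4U\|\le C\delta\sqrt q$. It follows that $b_\pm\in\mathcal B_q$ when $\delta_0$ is small.

Where $a\ne0$ we have $r>\delta R$, and there $U$ is constant along rays. Since $a$ is radial, $a\cdot\nabla U=0$.

In polar coordinates, eq. (8) gives

$$\Delta g=\frac{R^2}{r^2}\Big(\Delta G-D^2G(\omega,\omega)-\frac{q-1}R\,DG\,\omega\Big)(R\omega)=-\frac{R^2}{r^2\ell^2}\,g+O(\delta^{18}q).$$

In $\Delta(\Psi\circ g)$, the term containing $D^2\Psi$ is $O(k\delta^{-2})$. The radial cutoff in $U$ has Laplacian $O(q(\delta R)^{-2})$, and its gradient is orthogonal to $\nabla(\Psi\circ g)$. Consequently,

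$$\frac{\sqrt q}{\delta^9}\,\Delta U=-\chi\Big(\frac{2r}{\delta R}\Big)\frac{R^2}{r^2\ell^2}\;g\cdot\nabla\Psi(g)+O(\delta^{14}q).$$

The first term is never positive. Where $a\ne0$ we have $\delta R<r<4R$ and $|h|>\delta$. There $|g|>\delta/4$ and $g\cdot\nabla\Psi(g)=2|g|^2$, so the first term is at most $-\delta^9q/128$. $\square$

Call a point $x\ne0$ *quiet* if $|g(x)|$, $|\lambda(x)|$ and $|DG(R\omega)\omega|$ are all at most $\delta^2$. This property depends only on the ray through $x$. By eq. (9), both drifts and $U$ vanish near every quiet point and near the origin.

**Lemma 3.** *Let the phases be independent and uniform. A given point $x\neq0$ fails to be quiet with probability at most $e^{-\delta^{13}q}$. For either drift $b_\pm$, the expected total variation distance between the laws of $X$ and $B$ on $[0,T]$ is at most $e^{-\delta^{13}q/2}$.*

**Proof.** Each of the $3k$ coordinates in the definition is a sum of independent centred variables, bounded by numbers whose squares sum to at most $2\ell^2$. We apply Hoeffding's inequality at level $\delta^2/\sqrt k$. The failure probability is at most $6k\exp(-\delta^{12}q/4)\le e^{-\delta^{13}q}$.

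By Girsanov's theorem, the relative entropy of the law of $B$ with respect to that of $X$ is $\frac12\mathbb E\int_0^T|b_\pm(B(t))|^2dt$. Its average over the phases is at most $\frac12e^{-\delta^{13}q}$. Pinsker's and Jensen's inequalities complete the proof. $\square$

### 4.2 The minimum energy path

Put $\Theta^*=\max_{|w|=1}\Theta(w)$.

**Proposition 2.** *Suppose that $y$ is quiet and that $\big||y|/R-1\big|\le\delta^2$.*

*(i) If $\Theta^*\ge\sqrt\delta$, then $\log\hat p_{b_+}(y)-\log\hat p_{b_-}(y)\ge\delta^{19}T\sqrt q$.*

*(ii) If $\Theta^*\le-\sqrt\delta$, then $\hat p_{b_+}(y)=\hat p_{b_-}(y)=p_0(y)$.*

**Proof.** Write paths as $x(s)=sy+z(s)$ with $z(0)=z(1)=0$, and put $H=\rho\,W(h)$. Since $U(0)=U(y)=0$, the functional $J(z)=TI_{b_\pm}(x)-\frac12|y|^2$ equals

$$J(z)=\frac12\|z'\|_2^2-\pi^2\int_0^1H(x)\,\frac{\omega(x)\cdot(y+z')}R\,ds+\frac{T^2}2\int_0^1|b_\pm(x)|^2ds. \tag{12}$$

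The last term lies in $[0,C\delta^2]$, because $T|a|\le\pi^2/R$ and $|\nabla U|\le C\delta$.

Let $L=DG(Ry/|y|)$. By eq. (8) and quietness, $LL^\top=I+O(\delta^2)$. Consider $s\in[0,1]$ and a vector $z$ with $|z|\le1$ and $|sy+z|\ge\delta R$. The segment from $sy$ to $sy+z$ lies in $\Omega$. Quietness and eq. (11) give $h(sy)=O(\delta^2)$ and $Dh(sy)=L+O(\delta^2)$. Taylor's formula and the table above then yield

$$h(sy+z)=Lz+O(\delta^2),\qquad\lambda(sy+z)=O(\delta^2). \tag{13}$$

To prove (i), let $\nu$ be a unit vector with $\Theta(\nu)=\Theta^*$. We use the test path

$$z(s)=\zeta(s)L^\top\nu,\qquad\zeta(s)=\tfrac18\sin\pi s.$$

For $s\ge3\delta$, eq. (13) gives $\rho=1$ and $h=\zeta\nu+O(\delta^2)$. Hence $H\ge\frac12(1+\sqrt\delta)\zeta^2-C\delta$. In the same range $\omega\cdot(y+z')/R=1+O(\delta^2)$. The interval $[0,3\delta]$ contributes $O(\delta)$ to the middle term of eq. (12). Since $\int_0^1\zeta^2ds=1/128$, we obtain

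$$\min J\le\frac{\pi^2}{256}-\frac{\pi^2}{256}(1+\sqrt\delta)+C\delta\le-\frac{\sqrt\delta}{50}. \tag{14}$$

Now let $z$ be the minimizer, and let $m$ be the Lebesgue measure of $\{s:a(x(s))\ne0\}$. Since $H\le\frac13$ and $|y|\le2R$,

$$J(z)\ge\tfrac12\|z'\|_2^2-7m-4\|z'\|_2/R\ge-7m-8R^{-2}.$$

Thus $m\ge\sqrt\delta/400$. By Lemma 1 and eq. (10),

$$\log\frac{\hat p_{b_+}(y)}{\hat p_{b_-}(y)}\ge T\sqrt q\,\Big(\frac{\delta^{18}m}{128}-C\delta^{23}\Big)\ge\delta^{19}T\sqrt q.$$

To prove (ii), we first show that

$$H(sy+z)\le\tfrac12\big(1-\tfrac12\sqrt\delta\big)|z|^2,\qquad s\in[0,1],\ z\in\mathbb R^q. \tag{15}$$

For $|z|\ge1$ this follows from $H\le\frac13$. If $|z|<1$ and $H\ne0$, then eq. (13) applies and $|h|>\delta$. Hence $|h|\le(1+\delta^2)|z|+C\delta|h|$, and so $|h|\le(1+C\delta)|z|$. Since $W(h)\le\frac12(1-\sqrt\delta)|h|^2$, eq. (15) follows.

Eq. (15) and $H\le\frac13$ also give $H\le|z|$. By Wirtinger's inequality $\pi\|z\|_2\le\|z'\|_2$, every path satisfies

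$$J(z)\ge\Big(\frac12-\frac12(1+\delta^2)\big(1-\tfrac12\sqrt\delta\big)-\frac\pi R\Big)\|z'\|_2^2\ge\frac{\sqrt\delta}8\|z'\|_2^2.$$

Both drifts vanish near the segment from $0$ to $y$. Thus $J(0)=0$, the segment is the unique minimizer, and $DF=I$ there. Eq. (4) reduces to $p_0(y)$. $\square$

## 5 Lower bounds

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $c>0$ and $q_0$ with the following property. If $q\ge q_0$, $T\le1$ and $\kappa\ge(1+\epsilon)\pi^2$, then there is a random drift $b\in\mathcal B_q$ such that:*

*(i) the expected total variation distance between the laws of $X$ and $B$ on $[0,T]$ is at most $e^{-cq}$;*

*(ii) if $Y$ is generated by eq. (1), then the output $A$ of any algorithm making at most $e^{cq}$ queries satisfies*

$$\mathbb P\big(|A-\log\hat p_b(Y)|\le cT\sqrt q\,\big)\le\tfrac12+e^{-cq}.$$

*The probability is over $b$, $Y$ and the randomness of the algorithm.*

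**Proof.** Take $k=1$, $\theta_{11}=\beta$ and $\delta=\delta_0$, so that $\Theta^*\ge\sqrt\delta$. Choose the phases and the sign in $b_\pm$ independently and uniformly. Lemma 3 gives (i). It also allows us to replace $Y$ by a $N(0,TI)$ vector independent of the phases and the sign, changing all probabilities by at most $e^{-\delta^{13}q/2}$.

Run the algorithm on this observation, answering every query as for the zero drift. The query points are then independent of the phases. By Lemma 3 and Gaussian concentration, there is an event of probability at least

$$1-(e^{cq}+1)e^{-\delta^{13}q}-2e^{-\delta^4q/C}$$

on which all nonzero query points are quiet and $Y$ satisfies the hypotheses of Proposition 2.

On this event the answers are correct for both $b_+$ and $b_-$, so the algorithm has the same output for both drifts. By Proposition 2(i), the two target values differ by at least $\delta^{19}T\sqrt q$. If $2c<\delta^{19}$, the output is acceptable for at most one sign. Taking $c$ small and $q_0$ large proves (ii). $\square$

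In applications the drift is usually given by a formula, and the formula for the drift in Theorem 2 would reveal the detour. The next theorem covers this situation. For rational parameters, the drift in eq. (9) is specified by the finite list $(q,T,k,\delta,\theta,\alpha,\pm)$. From this list the drift and its first three derivatives can be evaluated to any precision in polynomial time.

**Theorem 3.** *Let $\epsilon\in(0,1)$. Let $T_q\in(0,1]$ be rational numbers, computable in time polynomial in $q$, with $\sqrt{qT_q^3}\ge(1+\epsilon)\pi^2$ for large $q$. Suppose that a randomized polynomial time algorithm receives the list for a drift $b$ in eq. (9) with $T=T_q$, together with polynomially many digits of $Y=X(T)$. If for every such list it returns $\log\hat p_b(Y)$ within $q^{1/7}$ with probability at least $9/10$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** It is NP-complete to decide whether a graph on $k$ vertices has a clique of size $m$, where $2\le m\le k$ [6]. Let $(A_{ij})$ be the adjacency matrix and $m^*$ the clique number. The theorem of Motzkin and Straus [10] states that

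$$\max_{|w|=1}\sum_{i,j}A_{ij}w_i^2w_j^2=1-\frac1{m^*}.$$

Its use for optimization on spheres follows [12]. Put

$$\theta_{ij}=\beta\Big(A_{ij}-1+\frac1{2m}+\frac1{2(m-1)}\Big),\qquad\delta=\min\Big(\delta_0,\frac{\beta^2}{4k^4}\Big),\qquad q=k\lceil\delta^{-1000}\rceil.$$

Then $q$ is polynomial in $k$, and

$$\Theta^*=\beta\Big(\frac1{2m}+\frac1{2(m-1)}-\frac1{m^*}\Big).$$

This is at least $\sqrt\delta$ if $m^*\ge m$, and at most $-\sqrt\delta$ otherwise. Moreover, for large $k$,

$$\delta^{19}T_q\sqrt q\ge q^{1/6-19/1000}>4q^{1/7}.$$

Draw uniform phases and, independently, the required digits of a vector $Y\sim N(0,T_qI)$. This can be done in polynomial time with negligible error in distribution. Run the algorithm for $b_+$ and for $b_-$ on the same observation.

By Lemma 3, with probability at least $4/5-o(1)$ both outputs are accurate and Proposition 2 applies. In that case the outputs differ by more than $2q^{1/7}$ if and only if $m^*\ge m$. $\square$

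## 6 Discussion

In this section we compare the threshold with the cost of simulation and with the range in which the approximation is accurate. We then comment on the scope of the results.

### 6.1 Comparison with simulation

On $\mathcal B_q$ the exact density is easy to estimate on both sides of the threshold. The estimator below is the standard one based on the Brownian bridge representation [3, 13]. We record its dependence on the dimension.

**Proposition 3.** *Let $b\in\mathcal B_q$, $T\le1$ and $\tau\in(0,1)$. Using $O(q\tau^{-4})$ evaluations of $b$, one can estimate $p_b(Y)$ with relative error at most $\tau$ with probability at least $9/10$.*

**Proof.** Let $Z$ be the density of the law of $X$ with respect to Wiener measure. Let $Z_n$ be the corresponding density for the continuous Euler scheme with $n$ steps. It depends only on the path at the grid points, and $\mathbb EZ_n^2\le e$ by (B2). Since $b$ is $1$-Lipschitz, the relative entropy between the two laws is at most $2q/n$. Thus $\mathbb E|Z-Z_n|\le2\sqrt{q/n}$.

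Let $\tilde p(y)$ be $p_0(y)$ times the average of $Z_n$ over $m$ independent Brownian bridges from $0$ to $y$. Since $p_b(y)=p_0(y)\,\mathbb E[Z\mid B(T)=y]$,

$$\mathbb E\Big|\frac{\tilde p(Y)}{p_b(Y)}-1\Big|=\int\mathbb E|\tilde p(y)-p_b(y)|\,dy\le\sqrt{e/m}+2\sqrt{q/n}.$$

Take $m$ of order $\tau^{-2}$ and $n$ of order $q\tau^{-2}$, and apply Markov's inequality. $\square$

### 6.2 Accuracy

Uniform accuracy on $\mathcal B_q$ is lost at $T\asymp q^{-1}$, well before the computation becomes hard.

**Proposition 4.** *Let $q\to\infty$ and $T=T_q\le1$. If $qT\to0$, then $\hat p_b(Y)/p_b(Y)\to1$ in probability, uniformly over $b\in\mathcal B_q$. If $qT\ge r_0>0$, then there is $c=c(r_0)>0$ such that, for every large $q$, some $b\in\mathcal B_q$ satisfies*

$$\mathbb P\Big(\Big|\log\frac{\hat p_b(Y)}{p_b(Y)}\Big|\ge c\sqrt{qT}\Big)\ge\frac1{25}.$$

**Proof.** For $b\in\mathcal B_q$, Girsanov's theorem with Jensen's and Pinsker's inequalities gives

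$$\int p_0\log\frac{p_0}{p_b}\le\frac T2,\qquad\int|p_b-p_0|\le\sqrt T,\qquad\int\frac{p_0^2}{p_b}\le e. \tag{16}$$

Suppose that $R\to0$. As in Section 3, $|Y-F(0)|\le2R$ with probability tending to one. Since $|F(0)|\le T$, eq. (5) then gives $v(s)=Y+O(T)$, and eq. (3) gives $DF=I+O(T)$. By eq. (4), $\log(\hat p_b/p_0)(Y)=O(R+qT)$. The second bound in eq. (16) now proves the first claim.

For the second claim, fix a smooth nonzero function $u\ge0$ supported in $[\frac14,\frac12]$. Put $U(x)=c_0R\,u(|x|/R)$. For small $c_0=c_0(r_0)$, the drifts $b_\pm=\pm\nabla U$ belong to $\mathcal B_q$.

Under $p_0$ we have $|y|/R\to1$ in probability, and for such $y$ we have $U(y)=0$. Comparison with the straight path shows that the minimizer $x=sy+z$ satisfies $\|z'\|_2\le T=o(R)$. Hence $\varsigma(s)=|x(s)|/R$ converges uniformly to $s$. By Lemma 1,

$$\log\frac{\hat p_{b_-}(y)}{\hat p_{b_+}(y)}=\frac{c_0T}R\int_0^1\Big(u''(\varsigma)+(q-1)\frac{u'(\varsigma)}\varsigma\Big)ds=c_0R\Big(\int_0^1\frac{u(s)}{s^2}\,ds+o(1)\Big).$$

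On the other hand, eq. (16) gives $\int p_0\,|\log(p_{b_\pm}/p_0)|\le T/2+\sqrt T=o(R)$. For one of the two signs, the set where $|\log(\hat p_b/p_b)|\ge cR$ therefore has $p_0$-measure at least $1/3$. By the Cauchy–Schwarz inequality and the last bound in eq. (16), its $p_b$-measure is at least $1/(9e)>1/25$. $\square$

### 6.3 Scope

Eq. (1) with a complete observation is a special case of the setting of [9]. The lower bounds therefore apply to any algorithm intended for that whole setting. Theorem 1 does not cover state-dependent diffusion coefficients or partial observations, and we do not locate the thresholds for those models.

The hard drifts depend on the starting point and on $T$, and they couple all the coordinates. They also use the freedom in (B1) for the third derivative to grow with $q$. Our results thus leave room for efficient computation beyond the threshold under additional structure, such as sparse interactions. Conditions (B1) and (B2) alone do not suffice.

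## A The determinant formula

In this appendix we verify eq. (4). Let $\Phi(s,t)$ be the propagator of $\xi'=M\xi$, and define

$$(K\eta)(s)=\int_0^s\Phi(s,t)\eta(t)\,dt,\qquad\Gamma=\int_0^1\Phi(1,t)\Phi(1,t)^\top dt.$$

Let $Q$ be the orthogonal projection of $L^2([0,1];\mathbb R^q)$ onto $\{\eta:(K\eta)(1)=0\}$. For eq. (1), after rescaling time, the curvature operator $\widehat A$ of [9] is $-K^*NK$. Thus [9, Theorem 6] reads

$$\hat p_b(y)=(2\pi T)^{-q/2}e^{-S_b(y)}\big(\det\Gamma\,\det(I-QK^*NKQ)\big)^{-1/2}. \tag{17}$$

Since $K$ is Hilbert–Schmidt, the Fredholm determinant exists and equals $\det(I-KQK^*N)$.

For $\varphi\in L^2$, consider the system

$$\xi'=M\xi+\eta,\qquad\eta'=-M^\top\eta-\varphi,\qquad\xi(0)=0.$$

Its solution with $\xi(1)=0$ is $\xi=KQK^*\varphi$. Write $\xi=V\varphi$ for the solution with $\eta(0)=0$. Write $\Xi_0$ for the matrix solution with $\varphi=0$ and $\eta(0)=I$. Then $\Xi_0(1)=\Gamma\,\Phi(0,1)^\top$, and

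$$KQK^*\varphi=V\varphi-\Xi_0(\cdot)\,\Xi_0(1)^{-1}(V\varphi)(1).$$

The operator $V$ is a product of two Hilbert–Schmidt Volterra operators. Hence $VN$ is trace class and quasinilpotent, and $\det(I-VN)=1$.

The matrix function $\Xi=(I-VN)^{-1}\Xi_0$ solves eq. (3) with $\eta(0)=I$, so $\Xi(1)=DF(v(0))$. Since $VN\Xi=\Xi-\Xi_0$, the determinant formula for a perturbation of finite rank gives

$$\det(I-KQK^*N)=\det\big(I+\Xi_0(1)^{-1}(VN\Xi)(1)\big)=\frac{\det DF(v(0))}{\det\Xi_0(1)}.$$

By Liouville's formula,

$$\det\Xi_0(1)=\det\Gamma\,\exp\Big(-T\int_0^1\operatorname{div}b(x(s))\,ds\Big).$$

Inserting these identities in eq. (17) gives eq. (4).
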